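# Nonstochastic Bandits with Composite Anonymous Feedback on Arbitrary Sets of Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonstochastic bandits in which each loss is split adversarially over time, the player sees only the total arriving in each round, and the possible lags form a known set $S$. The case $S=\{d\}$ is delayed feedback, and $S=\{0,\dots,d\}$ is the composite anonymous feedback of Cesa-Bianchi et al. (2022). We show that the price of anonymity depends on the number of *differences* between lags. With $K$ arms, largest lag $d$, and a long enough horizon $T$, every algorithm has regret of order at least $\sqrt{(|S-S|K+d\ln K)T}$.

We match this bound up to constants when $S$ is a union of boundedly many arithmetic progressions, a Sidon set, or a typical set of any given size. For general $S$ we match it up to a factor $|S-S|^{1/6}$. This factor disappears, for every $S$, if the split does not depend on the arm and the player also sees the volume of arrivals. In particular, $2\sqrt d$ lags can be as hard as all $d+1$, and the logarithmic gap left open for $S=\{0,\dots,d\}$ is closed.

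## 1. Introduction

The consequences of a decision are often recorded on a calendar. A subscription produces revenue at signup and on billing dates. A patient is examined daily for a week and monthly thereafter. When only daily totals are reported, each total mixes the effects of several earlier decisions, but the calendar says which decisions may have contributed.

Pike-Burke et al. (2018) introduced aggregated feedback of this kind for stochastic bandits. Cesa-Bianchi et al. (2022) studied the nonstochastic problem, where an adversary divides each loss among the lags $0,\dots,d$. They proved a regret bound of order $\sqrt{(d+1)KT}$, and a lower bound smaller by a factor $\sqrt{\ln T}$. If instead every loss arrives at lag exactly $d$, the minimax regret is only $\sqrt{(K+d\ln K)T}$ (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020).

We ask what the factor $d+1$ counts. To find out, we restrict the lags to an arbitrary known set $S$, with $k$ elements and maximum $d$. The two known rates suggest the answer $\sqrt{(kK+d\ln K)T}$, but this is wrong for most sets. The relevant quantity is the size of the difference set,
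$$D=|S-S|=\big|\{s-s':s,s'\in S\}\big|,$$
which lies between $2k-1$ and $\min\{k^2,2d+1\}$. Throughout the paper we write
$$\Phi=\sqrt{(DK+d\ln K)\,T}.$$

Our first result is a lower bound of order $\Phi$ for every $S$, valid once $T\ge KD^3+(d+1)\ln K$ (Theorem 12). Our second is an algorithm, ProbeWrapper, which attains $\Phi$ for all the lag sets in the table below and is always within $O(D^{1/6})$ of it (Corollary 13). It attains $\Phi$ for every $S$ when the volume of arrivals is observed (Corollary 7). The rates in the table are tight up to constants for long horizons and do not use volumes.

| Lag set | Minimax regret | Reference |
|---|---|---|
| $\{d\}$ | $\sqrt{(K+d\ln K)T}$ | Cesa-Bianchi et al. (2016); Zimmert and Seldin (2020) |
| $\{0,\dots,d\}$ | $\sqrt{(d+1)KT}$ | Cesa-Bianchi et al. (2022); logarithmic gap closed here |
| an arithmetic progression | $\sqrt{(kK+d\ln K)T}$ | this paper |
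| a Sidon set, such as $\{1,2,4,8,\dots\}$ | $\sqrt{(k^2K+d\ln K)T}$ | this paper |
| $k$ random lags | $\sqrt{(\min\{k^2,d+1\}K+d\ln K)T}$ | this paper |
| a union of $O(1)$ progressions | $\sqrt{(DK+d\ln K)T}$ | this paper |

It follows that, with many arms, the regret is $O(\sqrt{kKT})$ if and only if $D=O(k)$. By Freiman's theorem (see Tao and Vu, 2006), these are the dense subsets of generalized arithmetic progressions of bounded rank. Two easy calendars can also combine into a hardest possible one. The set
$$S_m=\{0,1,\dots,m-1\}\cup\{m,2m,\dots,m^2\}$$
has only $2\sqrt d$ elements, yet $D=2d+1$. For this set we determine the minimax regret at every horizon (Theorem 14). It has an intermediate $T^{2/3}$ phase, so a condition on the horizon is necessary.

The lower bound rests on the following observation. Round $t$ can send loss to the rounds $t+S$, and the rounds that can reach $t+S$ are the $D$ elements of $t+S-S$. The adversary gives these rounds one common random loss, routes it into $t+S$, and splits the loss of round $t$ in the same proportions. The player then sees a single number, in which any information about round $t$ is diluted by a factor $D$.

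For the upper bound, we hold an arm fixed on a possibly scattered set of rounds and read a weighted sum of composite losses. Many such experiments, which we call probes, run at once. When volumes are observed, the weights come from a transportation problem that attributes arrivals to earlier rounds. The attribution need not be the true one: any feasible solution gives unbiased estimates of loss differences with the right variance.

**Further related work.** Wang et al. (2021) and Wan et al. (2022) consider unknown $d$ and adversaries who split losses adaptively, against whom the regret is of order $T^{2/3}$ up to logarithms. Dekel et al. (2014a) study known functions of recent losses. These works use a window of consecutive lags.

Our estimation step is related to experiments under interference, especially bipartite experiments (Harshaw et al., 2023). Activating experiments sparsely and then resolving their conflicts is the idea behind the conflict graph design of Kandiros et al. (2024). Their variance bound also involves two-step neighborhoods, but it scales with the mean squared outcome, which here would give $kD$ in place of $D$. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theories for one-shot network experiments.

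We borrow several tools. Randomly placed updates come from Dekel et al. (2014b), and their analysis through stability from Cesa-Bianchi et al. (2022). The regularizer is that of Zimmert and Seldin (2020). We combine it with truncation (Bubeck et al., 2013) and an optimistic correction as in Exp3.P (Auer et al., 2002). Hiding a signal under shared noise is standard for linear bandits (Shamir, 2015; Cohen et al., 2017), and Ito et al. (2019) removed a similar logarithmic factor from the combinatorial lower bound.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $A\pm B=\{a\pm b:a\in A,\,b\in B\}$. For sequences indexed by $\mathbb Z$, let $y(V)=\sum_{u\in V}y_u$ and $\langle g,y\rangle=\sum_u g(u)y_u$. The letters $c$ and $C$, without subscripts, denote positive universal constants.

The player knows $K\ge2$, $T$, and a finite nonempty set $S$ of nonnegative integers. We let $k=|S|$, $d=\max S$, $D=|S-S|$, and $L=d+1$. An oblivious adversary fixes components $\ell_t^{(s)}(i)\ge0$, for $s\in S$ and $i\in[K]$, such that
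$$\ell_t(i)=\sum_{s\in S}\ell_t^{(s)}(i)\le1 .$$
All components vanish for $t\notin[T]$. In round $u$ the player chooses an arm $I_u$ and then observes only the composite loss
$$Y_u=\sum_{s\in S}\ell^{(s)}_{u-s}(I_{u-s}).$$
The regret is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i),$$
and $\mathcal R_T$ is its minimax value. Defining regret through composite losses instead changes it by at most $d$.

We also consider the game *with volumes*. Here the adversary additionally fixes shares $w_t^{(s)}$, which vanish for $t\notin[T]$ and satisfy $\sum_s w_t^{(s)}\le1$ and $\ell_t^{(s)}(i)\le w_t^{(s)}$ for all $i$. In round $u$ the player observes $Y_u$ and the volume
$$\nu_u=\sum_{s\in S}w_{u-s}^{(s)},$$
but not the individual shares. This covers every split that does not depend on the arm. For example, if each loss arrives whole after an arm-independent delay, then $\nu_u$ is the number of arrivals. The minimax regret $\mathcal R_T^{\rm vol}$ of this game satisfies $\mathcal R_T^{\rm vol}\le\mathcal R_T$.

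Given the adversary's choices, call a sequence $y$ *attainable* if it is the sequence of composite losses produced by some sequence of actions.

**Lemma 1.** *If $y$ is attainable and $V\subset\mathbb Z$ is finite, then $y(V)\le|V-S|$.*

*Proof.* Only rounds in $V-S$ send loss into $V$, and each sends at most $1$. ∎

When $V$ is a translate of $S$, the bound is $D$. For $S=\{0,\dots,d\}$, this is the number $2d+1$ in Lemma 2 of Cesa-Bianchi et al. (2022).

## 3. The ProbeWrapper Algorithm

Divide time into *epochs* $E_n=\{(n-1)L+1,\dots,nL\}$. The *block* of epoch $n$ is $E_{n-1}\cup E_n\cup E_{n+1}$.

**Definition 2 (Probe system).** A probe system has finitely many types $\alpha$. Each type has a nonempty set $A_\alpha\subseteq\{-d,\dots,d\}$ and a rate $\beta_\alpha>0$, with $\sum_\alpha\beta_\alpha|A_\alpha|\le1/2$.

A *probe* is a pair $v=(\alpha,x)$ with $x\in\mathbb Z$. It has *cell* $A_v=x+A_\alpha$, rate $\beta_v=\beta_\alpha$, and real *weights* $g_v$ supported on $\{x,\dots,x+d\}$. Let $\mathcal V_n$ be the set of probes with $x\in E_n$. The weights do not depend on the player's actions, and those of $\mathcal V_n$ are known by the end of epoch $n+1$.

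The system has *parameters* $(\rho,\kappa)$ if:

- (P1) $\sum_{v:\,t\in A_v}g_v(t+s)=1$ for all $t\in\mathbb Z$ and $s\in S$.
- (P2) $\sum_v|g_v(u)|\le\kappa$ for all $u\in\mathbb Z$.
- (P3) $\sum_{v\in\mathcal V_n}\langle|g_v|,y\rangle^2/\beta_v\le\rho L$ for all $n$ and all attainable $y$.

Condition (P1) says that every loss component is counted exactly once, and it forces $\kappa\ge1$. If $v\in\mathcal V_n$, then $A_v$ lies in the block of epoch $n$, and the *reading* $\langle g_v,Y\rangle$ depends only on actions in that block.

Let $N=\lceil T/L\rceil+2$. Only probes of epochs $0,\dots,N-1$ have cells meeting $[T]$.

**Definition 3 (Update epoch).** Let $B_{-2},B_{-1},\dots$ be independent Bernoulli variables with mean $1/3$. Epoch $n\in\{0,\dots,N-1\}$ is an *update epoch* if $B_n=1$ and $B_{n-1}=B_{n-2}=0$.

Each of these epochs is an update epoch with probability $4/27$, and the blocks of distinct update epochs are disjoint. The algorithm starts in epoch $-1$ and simulates the rounds before round $1$, where all observations are zero. Rounds after $T$ appear only in the analysis.

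**Algorithm 1 (ProbeWrapper).** Maintain a distribution $p$ on $[K]$, initially uniform. Outside the blocks of update epochs, draw $I_t\sim p$ afresh in each round. In the block of an update epoch $n$, do the following.

1. Independently, make each $v\in\mathcal V_n$ *active* with probability $\beta_v$, draw $J_v\sim p$ for each $v\in\mathcal V_n$, and draw a default arm $J'_t\sim p$ for each round $t$ of the block.
2. If $t$ lies in the cell of exactly one active probe $v$, let $t$ *follow* $v$ with probability $1/(2\theta_{v,t})$, using fresh randomness, where
$$\theta_{v,t}=\prod_{v'\in\mathcal V_n\setminus\{v\}:\ t\in A_{v'}}(1-\beta_{v'}).$$
Play $I_t=J_v$ if $t$ follows $v$, and $I_t=J'_t$ if $t$ follows no probe.
3. At the end of the block, compute
$$Z(i)=\frac{2}{p(i)}\sum_{v\in\mathcal V_n}\frac{\mathbb I\{v\text{ active},\,J_v=i\}}{\beta_v}\,\langle g_v,Y\rangle ,$$
and apply the base update of Section 4 to $(p,Z)$.

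A round lies in at most $|A_\alpha|$ cells of type $\alpha$, so $\theta_{v,t}\ge1/2$ and step 2 is well defined. Each $I_t$ has distribution $p$. Given that $v$ is active, each $t\in A_v$ follows $v$ with probability exactly $1/2$.

Define the deterministic vectors
$$\lambda_{n,t}(i)=\sum_{v\in\mathcal V_n:\,t\in A_v}\ \sum_{s\in S}g_v(t+s)\,\ell_t^{(s)}(i),\qquad \lambda_n=\sum_t\lambda_{n,t}.$$
By (P1) and (P2),
$$\sum_{n=0}^{N-1}\lambda_{n,t}=\ell_t,\qquad\|\lambda_{n,t}\|_\infty\le\kappa. \tag{1}$$
Moreover, $\lambda_{n,t}=0$ unless $t$ is in the block of epoch $n$.

**Lemma 4.** *Let $a=36\rho L$ and $b=18\kappa L$. Condition on the Bernoulli sequence and on the history before the block of an update epoch $n$. Then $\mathbb EZ(i)-\lambda_n(i)$ does not depend on $i$, and*
$$\mathbb E|Z(i)|\le b,\qquad \mathbb EZ(i)^2\le\frac a{p(i)}+b^2. \tag{2}$$

*Proof.* Fix $i$, and let $F_v$ be the event that $v$ is active and $J_v=i$. It has probability $\beta_vp(i)$, so
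$$\mathbb EZ(i)=2\sum_{v\in\mathcal V_n}\mathbb E\Big[\sum_{t}\sum_{s\in S}g_v(t+s)\ell_t^{(s)}(I_t)\ \Big|\ F_v\Big].$$
The rounds that follow $v$ contribute $\lambda_n(i)$ in total. Neither the set of remaining rounds nor their actions depend on $J_v$, so their contribution does not depend on $i$.

For the moments, let $W$ be the sum of three attainable sequences: $Y$, the sequence produced by playing the default arms in the block, and the sequence produced by always playing $i$.

Conditioning on $F_v\cap F_{v'}$, where possibly $v=v'$, amounts to overwriting the independent variables of these probes. This leaves the actions outside $A_v\cup A_{v'}$ unchanged, and makes each action inside equal to $i$ or to its default. Since components are nonnegative, the resulting composite losses are at most $W$ pointwise.

With $W_v=\langle|g_v|,W\rangle$, we therefore have
$$\mathbb E|Z(i)|\le2\,\mathbb E\sum_{v\in\mathcal V_n}W_v,\qquad \mathbb EZ(i)^2\le4\,\mathbb E\Big[\sum_{v\in\mathcal V_n}\frac{W_v^2}{\beta_vp(i)}+\Big(\sum_{v\in\mathcal V_n}W_v\Big)^2\Big].$$
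By (P3), $\sum_vW_v^2/\beta_v\le9\rho L$. By (P2) and Lemma 1, $\sum_vW_v\le\kappa W(E_n\cup E_{n+1})\le9\kappa L$. ∎

## 4. Upper Bound

We first specify the base update, which must tolerate large estimates of either sign. Given $\eta,\gamma>0$, let
$$\psi(x)=-\frac4\eta\sqrt x+\frac1\gamma x\ln x,\qquad \tau_i=\frac{p(i)\psi''(p(i))}{6},\qquad V_i=\frac a{p(i)}+b^2 .$$
The update sets
$$\widehat\ell(i)=\max\{Z(i),-\tau_i\}-V_i/\tau_i .$$
It returns the distribution $p'$ given by $\psi'(p'(i))=\psi'(p(i))-\widehat\ell(i)+\zeta$, where $\zeta$ is the normalizing constant.

Let $\mathcal B$ be the Bregman divergence of $p\mapsto\sum_i\psi(p(i))$. The next lemma, proved in Appendix A, bounds the regret and the movement of one update.

**Lemma 5.** *Suppose that $Z$ satisfies (2), $36a\eta^2\le1$, and $6b\gamma\le1$. Let $\Gamma=\eta a\sqrt K+\gamma b^2$. For every vertex $e$ of the simplex,*
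$$\langle p-e,\mathbb EZ\rangle\le\mathcal B(e,p)-\mathbb E\,\mathcal B(e,p')+18\Gamma,\qquad \mathbb E\|p'-p\|_1\le12\Gamma/b .$$

**Theorem 6.** *Given a probe system with parameters $(\rho,\kappa)$, the player can guarantee*
$$R_T\le300\sqrt{\rho KT}+500\,\kappa\sqrt{LT\ln K}.$$

*Proof.* If $N<52\ln K$, then any algorithm has $R_T\le T\le\sqrt{52LT\ln K}$. Otherwise $N\ge36$, and hence $NL\le1.1\,T$. Run ProbeWrapper with
$$\eta=\frac1{\sqrt{aN}},\qquad\gamma=\frac1b\sqrt{\frac{\ln K}N},$$
which satisfy the conditions of Lemma 5.

Let $p_n$ be the distribution held during epoch $n$, let $n(t)$ be the epoch containing $t$, and let $e$ be the vertex of a best arm. By (1),
$$R_T=\underbrace{\mathbb E\sum_{n=0}^{N-1}\sum_t\langle p_{n(t)}-p_{n-1},\lambda_{n,t}\rangle}_{\rm(I)}+\underbrace{\mathbb E\sum_{n=0}^{N-1}\langle p_{n-1}-e,\lambda_n\rangle}_{\rm(II)}.$$

The inner sum in (I) is at most $\kappa L(\|p_n-p_{n-1}\|_1+\|p_{n+1}-p_{n-1}\|_1)$. So (I) is at most $3\kappa L$ times the expected total movement of $p$. There are $4N/27$ updates in expectation, and Lemma 5 gives
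$${\rm(I)}\le3\kappa L\cdot\frac{4N}{27}\cdot\frac{12\Gamma}b\le N\Gamma.$$

For (II), note that $p_{n-1}$ is determined by $B_{-2},\dots,B_{n-3}$ and by the draws inside the blocks of update epochs up to $n-3$. It is therefore independent of the event that $n$ is an update epoch. Writing $\mathcal U$ for the set of update epochs,
$${\rm(II)}=\frac{27}4\,\mathbb E\sum_{n\in\mathcal U}\langle p_{n-1}-e,\lambda_n\rangle.$$
The coordinates of $p_{n-1}-e$ sum to zero, so Lemma 4 lets us replace $\lambda_n$ by the conditional mean of $Z$. We then apply Lemma 5 and telescope. The initial divergence is at most $4\sqrt K/\eta+(\ln K)/\gamma$, and thus
$${\rm(II)}\le\frac{27\sqrt K}\eta+\frac{7\ln K}\gamma+18N\Gamma.$$
Altogether $R_T\le46\sqrt{aKN}+26\,b\sqrt{N\ln K}$. Substituting $a$ and $b$ and using $NL\le1.1\,T$ completes the proof. ∎

It remains to construct probe systems. We begin with the game with volumes.

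**Corollary 7.** *For all $S$, $K$, and $T$, we have $\mathcal R_T^{\rm vol}\le C\Phi$.*

*Proof.* Use one type, with $A=S-S$ and $\beta=1/(2D)$, and index probes by $x$. At the end of each epoch $n$, use a fixed deterministic rule to find numbers $f_{x,u}\ge0$, for $u\in E_n$ and $x\in u-S$, such that
$$\sum_xf_{x,u}=\nu_u\quad\text{for all }u\in E_n,\qquad\sum_{u\in E_n}f_{x,u}\le1\quad\text{for all }x .$$
This linear program is feasible, because the true shares $f_{x,u}=w_x^{(u-x)}$ solve it. For $u\in x+S$, let $g_x(u)=f_{x,u}/\nu_u$, or $1/k$ if $\nu_u=0$. Let $g_x(u)=0$ for all other $u$.

We have $\sum_xg_x(u)=1$, which is (P2) with $\kappa=1$. If $g_x(t+s)\neq0$ with $s\in S$, then $t\in x+S-S$, so (P1) holds as well.

An attainable $y$ satisfies $y\le\nu$, and $x+S$ meets at most two epochs. Hence $\langle g_x,y\rangle\le\sum_uf_{x,u}\le2$, which gives (P3) with $\rho=8D$. Now apply Theorem 6, using $L\ln K\le d\ln K+K$. ∎

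Without volumes, we use weights that are constant on fixed windows.

**Lemma 8.** *Consider finitely many triples $(c_\alpha,A_\alpha,U_\alpha)$, with $c_\alpha\ne0$ and nonempty sets $A_\alpha\subseteq\{-d,\dots,d\}$ and $U_\alpha\subseteq\{0,\dots,d\}$, such that*
$$\sum_\alpha c_\alpha\,|U_\alpha\cap(A_\alpha+s)|=1\quad\text{for all }s\in S. \tag{3}$$
*Let $\Lambda=\sum_\alpha|c_\alpha|\sqrt{|A_\alpha|\,|U_\alpha|\,|U_\alpha-S|}$. Then there is a probe system with $\rho=4\Lambda^2$ and $\kappa=\sum_\alpha|c_\alpha||U_\alpha|$ that does not use volumes.*

*Proof.* Let $g_{(\alpha,x)}$ be $c_\alpha$ times the indicator of $x+U_\alpha$. Then (P1) is (3), and (P2) is immediate. Set
$$\beta_\alpha=\frac{|c_\alpha|}{2\Lambda}\sqrt{\frac{|U_\alpha|\,|U_\alpha-S|}{|A_\alpha|}},$$
so that $\sum_\alpha\beta_\alpha|A_\alpha|=1/2$. For attainable $y$, Lemma 1 gives $y(x+U_\alpha)\le|U_\alpha-S|$ and
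$$\sum_{x\in E_n}y(x+U_\alpha)=\sum_{u\in U_\alpha}y(E_n+u)\le2L|U_\alpha|. \tag{4}$$
The sum in (P3) is therefore at most $\sum_\alpha2Lc_\alpha^2|U_\alpha||U_\alpha-S|/\beta_\alpha=4\Lambda^2L$. ∎

**Corollary 9.** *The following hold for all $K$ and $T$.*

*(a) For every $S$,*
$$\mathcal R_T\le C\sqrt{\big(\min\{k^2,\ d+1,\ D^2/k\}\,K+d\ln K\big)T}.$$

*(b) If $S=P_1\cup\dots\cup P_r$ with each $P_j$ nonempty and $|P_j-P_j|\le\sigma|P_j|$, then $\mathcal R_T\le C(1+\sqrt\sigma)^r\,\Phi$.*

*Proof.* For any nonempty $U\subseteq\{0,\dots,d\}$, the single triple $(1/|U|,\,U-S,\,U)$ satisfies (3), with $\kappa=1$ and $\Lambda^2=|U-S|^2/|U|$. Part (a) follows from Theorem 6 with $U=\{0\}$, $U=\{0,\dots,d\}$, and $U=S$. For part (b), Appendix B constructs triples with $\Lambda\le(1+\sqrt\sigma)^r\sqrt D$ and $\kappa\le2^r\le(1+\sqrt\sigma)^r$. ∎

## 5. Lower Bound

Fix nonempty sets $U,X\subset\mathbb Z$ with $U-X\subseteq S$, and let $M=|U-S|$. Every round in $X$ can send loss to all of $U$, and every round in $U-S$ can send loss to some point of $U$. Note that $X\subseteq U-S$ and that $U-S$ has diameter at most $2d$.

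We first pack many partial copies of this configuration into the horizon. Let $m=\lceil M/2\rceil\le L$ and $m'=\lceil|X|/2\rceil\le m$.

**Lemma 10.** *Let $T\ge16L$ and $H=\lfloor T/(16m)\rfloor$. There are shifts $x_1,\dots,x_H$, disjoint sets $G_1,\dots,G_H\subseteq[T]$ of size $m$, and subsets $X_j\subseteq G_j$ of size $m'$, such that $G_j\subseteq x_j+U-S$ and $X_j\subseteq x_j+X$.*

*Proof.* We choose the sets one at a time. At most $T/16$ rounds have been used at any stage. There are at least $T/2$ shifts $x$ with $x+U-S\subseteq[T]$. For a uniformly random such shift, each point of $x+U-S$ has been used with probability at most $1/8$.

By Markov's inequality, with probability at least $1/2$, both $x+U-S$ and $x+X$ have at least half of their points unused. For such a shift, pick $X_j$ among the unused points of $x+X$, and extend it to $G_j$ with unused points of $x+U-S$. ∎

The next lemma perturbs a bounded variable without changing its support. It replaces the truncation of Gaussian noise, which is the source of the factor $\sqrt{\ln T}$ in the earlier bound.

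**Lemma 11.** *Let $\xi$ be uniform on $[0,1]$, let $\delta\in[0,1]$, and let $\varphi(\xi)=\xi-\delta\xi(1-\xi)$. Then $\mathrm{KL}\big(\mathrm{law}(\xi)\,\|\,\mathrm{law}(\varphi(\xi))\big)\le\delta^2/3$.*

*Proof.* The map $\varphi$ is an increasing bijection of $[0,1]$, and the density $f$ of $\varphi(\xi)$ satisfies $f\circ\varphi=1/\varphi'$. By Jensen's inequality,
$$\int_0^1\ln\frac1f\le\ln\int_0^1\frac1f=\ln\int_0^1(\varphi')^2=\ln\Big(1+\frac{\delta^2}3\Big)\le\frac{\delta^2}{3}.\qquad∎$$

**Theorem 12.** *For all $S$, $K$, $T$, and all nonempty $U,X$ with $U-X\subseteq S$,*
$$\mathcal R_T^{\rm vol}\ge c\min\Big\{\frac{|X|\,T}{|U-S|},\ \sqrt{|U-S|\,KT}\Big\}+c\min\big\{T,\sqrt{LT\ln K}\big\}.$$

*Proof.* It suffices to prove each term separately, for a randomized oblivious adversary and a deterministic player.

*The second term.* This is the usual delay argument (Weinberger and Ordentlich, 2002; Cesa-Bianchi et al., 2016). Put all shares on lag $d$. Let $L'=\min\{L,T\}$, $N'=\lfloor T/L'\rfloor$, and $h=\min\{N',\lfloor\log_2K\rfloor\}$. Form $h$ phases, each made of $\lfloor N'/h\rfloor$ stretches of $L'$ consecutive rounds. Leftover rounds have zero loss.

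Each stretch has an independent fair bit. In a stretch of phase $j$, arm $i$ has loss $1$ if this bit differs from the $j$th binary digit of $i-1$, and loss $0$ otherwise.

No feedback from a stretch arrives before its last action is chosen, so the player's expected loss is $1/2$ per round of the stretch. Some arm is on the better side in every phase. By Khintchine's inequality, the regret is at least
$$\frac{hL'}2\sqrt{\frac{\lfloor N'/h\rfloor}2}\ge\frac{L'\sqrt{N'h}}4\ge c\min\{T,\sqrt{LT\ln K}\}.$$
For $T<16L$ this is of order $T$, which also proves the first term. We may therefore assume $T\ge16L$.

*Shares for the first term.* Take the sets of Lemma 10. For each $t\in G_j\setminus X_j$, choose a target $u(t)\in(x_j+U)\cap(t+S)$. Let $\mu_j$ be the empirical distribution of these targets, or any distribution on $x_j+U$ if $G_j=X_j$. Set
$$w_t^{(s)}=\begin{cases}\mathbb I\{t+s=u(t)\}&\text{if }t\in G_j\setminus X_j,\\ \mu_j(t+s)&\text{if }t\in X_j.\end{cases}$$
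The shares of $t\in X_j$ sum to one because $x_j+U\subseteq t+S$. All other rounds have zero shares and zero loss. The shares are deterministic, so the volumes carry no information.

*Losses.* Draw $i^\star$ uniformly from $[K]$ and $\xi_1,\dots,\xi_H$ uniformly from $[0,1]$, all independently. For a parameter $\varepsilon\in(0,1]$ and $t\in G_j$, set
$$\ell_t(i)=\xi_j-\varepsilon\,\xi_j(1-\xi_j)\,\mathbb I\{t\in X_j,\ i=i^\star\},\qquad\ell_t^{(s)}(i)=w_t^{(s)}\ell_t(i).$$

*Observations.* Let $n_j(i)$ be the number of rounds of $X_j$ in which $i$ is played. The rounds of $G_j$ contribute exactly $m\,\mu_j(u)\,\Xi_j$ to $Y_u$, where
$$\Xi_j=\xi_j-\frac{\varepsilon\,n_j(i^\star)}m\,\xi_j(1-\xi_j).$$
Lags are nonnegative, so $\mu_j(u)>0$ implies $u\ge\max X_j$. A player who is shown each $\Xi_j$ at the end of round $\max X_j$ can therefore reconstruct every $Y_u$ on time, and it suffices to consider such a player. Order the sets by $\max X_j$. Then $n_j(i)$ is a function of $\Xi_1,\dots,\Xi_{j-1}$, and in particular it is independent of $\xi_j$.

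*Information.* Let $\mathbb P_i$ be the law of $(\Xi_j)_j$ given $i^\star=i$, and let $\mathbb P_0$ be its law when $\varepsilon=0$. Let $F_i=\sum_jn_j(i)/(m'H)$, so that $F_i\ge0$ and $\sum_iF_i=1$. The chain rule, Lemma 11, and $n_j(i)\le m'$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{\varepsilon^2}{3m^2}\sum_j\mathbb E_0\,n_j(i)^2\le\frac{\varepsilon^2m'^2H}{3m^2}\,\mathbb E_0F_i .$$
Choose $\varepsilon=\min\{1,\frac m{2m'}\sqrt{K/H}\}$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_i\mathbb E_iF_i\le\frac1K+\sqrt{\frac{\varepsilon^2m'^2H}{6m^2K}}\le\frac12+\frac1{\sqrt{24}}\le\frac34 .$$

*Regret.* Since $\mathbb E[\xi_j(1-\xi_j)]=1/6$, the expected regret against $i^\star$ is at least
$$\frac{\varepsilon m'H}{24}=\frac1{24}\min\Big\{m'H,\ \frac m2\sqrt{KH}\Big\}.$$
The bounds $H\ge T/(32m)$, $M/2\le m\le M$, and $m'\ge|X|/2$ now give the first term. ∎

Taking $U=\{0\}$ and $X=-S$ gives the lower bound $c\min\{T,\sqrt{kKT}\}$. For $S=\{0,\dots,d\}$, the minimax regret is therefore $\Theta(\min\{T,\sqrt{(d+1)KT}\})$ at every horizon. Taking $U=S$ and $X=\{0\}$ gives our main conclusion.

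**Corollary 13.** *Let $T\ge KD^3+(d+1)\ln K$.*

*(a) For every $S$, $\mathcal R_T^{\rm vol}=\Theta(\Phi)$.*

*(b) For every $S$, $c\,\Phi\le\mathcal R_T\le CD^{1/6}\Phi$.*

*(c) We have $\mathcal R_T=\Theta(\Phi)$ in each of the following cases:*

- *$S$ is a Sidon set, meaning that its nonzero differences are all distinct.*
- *$S$ is a union of $r$ arithmetic progressions, with constants depending only on $r$.*
- *$S$ is any $k$-subset of $\{0,\dots,n-1\}$ outside an exceptional fraction $\delta$ of such subsets, with constants depending only on $\delta$.*

*(d) If $kK\ge d\ln K$, then $c\sqrt{D/k}\le\mathcal R_T/\sqrt{kKT}\le CD/k$.*

*Proof.* Theorem 12 with $U=S$ and $X=\{0\}$ gives $\mathcal R_T\ge\mathcal R_T^{\rm vol}\ge c\,\Phi$. Part (a) then follows from Corollary 7. Parts (b) and (d) follow from Corollary 9(a), because
$$\min\{k^2,D^2/k\}\le(k^2)^{1/3}(D^2/k)^{2/3}=D^{4/3}.$$

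For (c), a Sidon set has $D=k^2-k+1$, so Corollary 9(a) applies. Unions of progressions are covered by Corollary 9(b) with $\sigma=2$.

Finally, let $S$ be a uniformly random $k$-subset of $\{0,\dots,n-1\}$, and let $\mathcal E$ count the solutions of $s_1-s_2=s_3-s_4$ in $S$. At most $4k^2$ solutions have a repeated entry. The expected number of other solutions is at most $n^3(k/n)^4$. Hence $\mathbb E\,\mathcal E\le5k^4/\min\{k^2,n\}$.

The Cauchy–Schwarz inequality gives $D\ge k^4/\mathcal E$. So $D\ge\delta\min\{k^2,n\}/5$ with probability at least $1-\delta$. Since $d+1\le n$, Corollary 9(a) applies again. ∎

At shorter horizons the rate can be different. The following result is proved in Appendix C.

**Theorem 14.** *Let $m\ge2$ and $S=S_m$. For all $K$ and $T$,*
$$\mathcal R_T=\Theta\Big(\min\Big\{T,\ \ (mK)^{1/3}T^{2/3}+m\sqrt{T\ln K},\ \ m\sqrt{KT}\Big\}\Big).$$

## 6. Conclusions

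Over long horizons, waiting and anonymity have separate costs. Waiting contributes $d\ln K$ under the square root, while anonymity multiplies the number of arms by at least $|S-S|$. This factor is exact for every lag set when volumes are observed. Without volumes it is exact for bounded unions of progressions, for Sidon sets, and for typical sets.

We have not shown that it is exact for every lag set without volumes. There our bounds leave the factor between $|S-S|$ and $|S-S|^{4/3}$. The attribution in Corollary 7 cannot simply be computed from the composite losses, because it would then depend on the actions and bias the estimates. Whether this is a real obstruction remains open.

## Appendix A. Regret and Stability of the Base Update

*Proof of Lemma 5.* Let $h=1/\psi''$. Since $\psi''(x)=1/(\eta x^{3/2})+1/(\gamma x)$, the function $h$ is increasing and satisfies $h(2x)\le3h(x)$ and $h(x)\le\min\{\eta x^{3/2},\gamma x\}$. Write $h_i=h(p(i))$. Then
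$$\sum_ih_iV_i\le\Gamma,\qquad\tau_i=\frac{p(i)}{6h_i}=\frac1{6\eta\sqrt{p(i)}}+\frac1{6\gamma}.$$

The assumptions on $\eta$ and $\gamma$ give $V_i\le\tau_i^2$. It follows that $\widehat\ell(i)\ge-2\tau_i$ and
$$\mathbb E\,\widehat\ell(i)^2\le2V_i+2V_i^2/\tau_i^2\le4V_i.$$
Since $0\le\max\{z,-\tau\}-z\le z^2/\tau$ for all real $z$, we also have
$$0\le\mathbb EZ(i)-\mathbb E\,\widehat\ell(i)\le V_i/\tau_i .$$
Therefore
$$\langle p-e,\mathbb EZ\rangle\le\langle p-e,\mathbb E\,\widehat\ell\,\rangle+\sum_i\frac{p(i)V_i}{\tau_i}\le\langle p-e,\mathbb E\,\widehat\ell\,\rangle+6\Gamma. \tag{5}$$

The map $\psi'$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, so we can define $\tilde p$ by $\psi'(\tilde p(i))=\psi'(p(i))-\widehat\ell(i)$. We have $\tilde p(i)\le2p(i)$, because
$$\psi'(2p(i))-\psi'(p(i))\ge\frac{p(i)}{3h_i}=2\tau_i\ge-\widehat\ell(i).$$
The mean value theorem now gives
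$$|\tilde p(i)-p(i)|\le3h_i|\widehat\ell(i)|. \tag{6}$$

The distribution $p'$ is the Bregman projection of $\tilde p$ onto the simplex, so $\mathcal B(e,p')\le\mathcal B(e,\tilde p)$. Also $\mathcal B(p,\tilde p)\le\mathcal B(p,\tilde p)+\mathcal B(\tilde p,p)=\langle p-\tilde p,\widehat\ell\,\rangle$. By the three-point identity and (6),
$$\langle p-e,\widehat\ell\,\rangle=\mathcal B(e,p)-\mathcal B(e,\tilde p)+\mathcal B(p,\tilde p)\le\mathcal B(e,p)-\mathcal B(e,p')+3\sum_ih_i\widehat\ell(i)^2 .$$
The last term has expectation at most $12\Gamma$. Together with (5), this proves the first claim.

All coordinates of $p'-\tilde p$ have the sign of $\zeta$, so $\|p'-\tilde p\|_1=|1-\sum_i\tilde p(i)|\le\|p-\tilde p\|_1$. Using (6) and $1/\tau_i\le6\gamma\le1/b$,
$$\mathbb E\|p'-p\|_1\le6\sum_ih_i\Big(b+\frac{V_i}{\tau_i}\Big)\le6\gamma b+\frac{6\Gamma}b\le\frac{12\Gamma}b.\qquad∎$$

## Appendix B. Probes for Unions

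We construct the triples used in Corollary 9(b). Let $A_j=P_j-P_j$ and
$$f_j(s)=\frac{|P_j\cap(A_j+s)|}{|P_j|}.$$
Then $f_j=1$ on $P_j$, so $\prod_j(1-f_j)$ vanishes on $S$. Expanding the product,
$$\sum_{\emptyset\ne J\subseteq[r]}(-1)^{|J|+1}\prod_{j\in J}f_j(s)=1\quad\text{for all }s\in S. \tag{7}$$

For each nonempty $J$, let $z$ range over the vectors in $\mathbb Z^J$ with $z_{\min J}=0$. Any finite sets $Q_j\subset\mathbb Z$ satisfy
$$\sum_z\Big|\bigcap_{j\in J}(Q_j+z_j)\Big|=\prod_{j\in J}|Q_j|, \tag{8}$$
because each tuple in $\prod_jQ_j$ is brought to a common point by exactly one $z$. Define
$$c_{J,z}=\frac{(-1)^{|J|+1}}{\prod_{j\in J}|P_j|},\qquad A_{J,z}=\bigcap_{j\in J}(A_j+z_j),\qquad U_{J,z}=\bigcap_{j\in J}(P_j+z_j),$$
and discard the triples in which either set is empty. Since $z_{\min J}=0$, we have $A_{J,z}\subseteq S-S$ and $U_{J,z}\subseteq S$. In particular, $|U_{J,z}-S|\le D$.

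Applying (8) with $Q_j=P_j\cap(A_j+s)$ turns (7) into (3). Applying it with $Q_j=P_j$ gives $\sum_z|c_{J,z}||U_{J,z}|\le1$, so $\kappa\le2^r-1$. Finally, by the Cauchy–Schwarz inequality and (8),
$$\sum_z|c_{J,z}|\sqrt{|A_{J,z}||U_{J,z}|}\le\prod_{j\in J}\sqrt{\frac{|A_j|}{|P_j|}}\le\sigma^{|J|/2}.$$
Summing over $J$ gives $\Lambda\le(1+\sqrt\sigma)^r\sqrt D$. ∎

## Appendix C. Two Progressions at Every Horizon

*Proof of Theorem 14.* Here $L=m^2+1$ and $S=P_1\cup P_2$, with $P_1=\{0,\dots,m-1\}$ and $P_2=\{m,2m,\dots,m^2\}$.

*Lower bound.* For an integer $1\le q\le m/2$, take $U=\{0,\dots,q-1\}$ and $X=\{q-m,\dots,0\}$. Then $U-X=P_1$, $|X|\ge m/2$, and $qm\le|U-S|\le3qm$. Theorem 12 gives
$$\mathcal R_T\ge c\min\{T/q,\sqrt{qmKT}\}+c\min\{T,m\sqrt{T\ln K}\}.$$
Choose the admissible $q$ nearest to $(T/(mK))^{1/3}$. The first term is then of order $\min\{T,(mK)^{1/3}T^{2/3},m\sqrt{KT}\}$, which proves the lower bound.

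*Upper bound.* The bound $T$ is trivial, and $Cm\sqrt{KT}$ follows from Corollary 9(a). For the remaining bound, use the triples of Appendix B with the weights of Lemma 8.

For $|J|=1$, these triples have $|U_\alpha|=m$ and $|A_\alpha|=2m-1$. For $|J|=2$, they have $|U_\alpha|=1$ and $|A_\alpha|\le2$. Thus $|A_\alpha|\le2|U_\alpha|\le2m$ in all cases, and (P1) and (P2) hold with $\kappa=3$.

Use the rates $\beta_\alpha=|c_\alpha||U_\alpha|/(12m)$, which satisfy $\sum_\alpha\beta_\alpha|A_\alpha|\le1/2$. For a parameter $q>0$, replace the reading of $v=(\alpha,x)$ by
$$c_\alpha\min\{Y(x+U_\alpha),\ q|U_\alpha|\}.$$

We check how this affects Lemma 4. Clipping cannot increase the absolute value of a reading, so the bounds on the first moment and on the cross terms are unchanged. In the diagonal terms, a squared reading is now at most $c_\alpha^2\,q|U_\alpha|\,W(x+U_\alpha)$. By (4), inequality (2) holds with $a=864\,qmL$, which corresponds to $\rho=24qm$.

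For the mean, condition on $F_v$ and write $Y(x+U_\alpha)=y_0+y_1$, where $y_1\le|A_\alpha|\le2|U_\alpha|$ comes from the rounds following $v$. Then
$$\min\{y_0+y_1,q|U_\alpha|\}=\min\{y_0,q|U_\alpha|\}+y_1-\Delta,$$
where
$$0\le\Delta\le y_1\,\mathbb I\{y_0+y_1>q|U_\alpha|\}\le\frac2q(y_0+y_1).$$
The law of $y_0$ does not depend on $J_v$. So, up to a shift common to all arms, $\mathbb EZ(i)$ is within $2b/q$ of $\lambda_n(i)$.

This adds at most $4bN/q=O(T/q)$ to term (II) in the proof of Theorem 6, and the rest of that proof is unchanged. Hence
$$\mathcal R_T\le C\big(\sqrt{qmKT}+m\sqrt{T\ln K}+T/q\big),$$
and $q=(T/(mK))^{1/3}$ completes the proof. ∎
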